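# The Line Search of Adaptive Linearized ADMM Has No Computable Settling Time, Even from a Random Start

Claude

*Autonomous unpublished manuscript*

**Abstract:** The Adaptive Linearized Alternating Direction Method of Multipliers (AdaLADMM) of Qiao, Zhang, Lu, and Su raises its penalty until a potential function decreases. The penalty is constant from some iteration $K_0$ on, and the known rate is counted from $K_0$. We show that $K_0$ has no effective bound. Fix rational parameters with proximal weight $\delta=L<1$ and an initial penalty for which the capped-$\ell_1$ proximal mapping has a soft-thresholding range. We construct one capped-$\ell_1$ regularized least-squares problem with rational data, a Hessian of condition number at most 2, and a penalty matrix of full row rank. From every point of a ball of radius $c/(m+1)^2$, AdaLADMM in exact arithmetic simulates a universal counter machine on input $m$. It backtracks if and only if the machine halts. Hence, for a Gaussian start, the tail of $K_0$ vanishes at no computable rate, and even $\log\log(K_0+3)$ has infinite mean. The last-iterate step length has no computable rate in probability. The problem is degenerate, and no robustness to perturbations of its data is claimed.

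**Key words:** adaptive linearized ADMM; line search; capped-$\ell_1$ regularization; lower bound; undecidability

## 1 Introduction

We study the compositely regularized problem

$$\min_x\; l(x)+r(Fx),\qquad r(z)=\gamma\sum_i\min(|z_i|,\theta),\tag{1}$$

where $l$ is a least-squares loss and $F$ has full row rank.

Qiao et al. [1] analyzed a Linearized ADMM (LADMM) for a class of problems containing (1). Their sufficient penalty can be very large, so they also proposed AdaLADMM, which starts with a small penalty and raises it whenever a descent test fails. The penalty changes only finitely often. If it is constant from iteration $K_0$ on, their Theorem 2 gives a bound of the form

$$\min_{K_0\le k\le n}\|x^{k+1}-x^k\|^2\le \frac{\text{const}}{n-K_0}.\tag{2}$$

Two improvements are natural: to bound $K_0$, and to replace the best iterate by the last one. For a fixed, well-conditioned quadratic loss and a piecewise linear regularizer, one might expect both to hold, at least with high probability over a random start.

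We prove that neither holds with any computable bound. On one fixed instance, the iterates approach a critical point geometrically while their deviations from it carry out a computation. The line search accepts every step as long as the computation runs. If it halts, the search rejects a step, and the iterate moves by at least a fixed distance (Theorem 2). The computation corrects errors in the starting point, so this happens on balls of inverse-polynomial radius. The lower bound therefore holds for random starts (Corollary 1).

The best-iterate bound itself can be freed from $K_0$ on such problems (Proposition 1). Thus one can bound how many penalty increases and long steps occur, but not when they occur.

Our results concern the infinite sequence in exact arithmetic, as do the theorems of Ref. [1]. The instance depends on the initial penalty, its matrix $F$ is ill-conditioned, and strict complementarity fails at the critical point.

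## 2 Related Work

For non-convex ADMM with a fixed penalty, the Kurdyka–Łojasiewicz property gives convergence of the whole sequence [2] and asymptotic rates [3, 4]. The constants in these rates may depend on the trajectory. Analyses of other adaptive schemes bound the number of penalty increases [5, 6]. Our question concerns the time of the last increase.

Known negative results for ADMM include tight parameter ranges [7] and polynomial lower bounds on residuals [8]. Randomly initialized gradient descent can take time exponential in the dimension [9], and predicting online gradient descent is PSPACE-hard [10]. Our lower bound exceeds every computable bound on a single instance. We know of no published result of this kind for a penalty line search.

Piecewise affine maps can simulate Turing machines [11, 12], and analytic systems can have non-computable basins of attraction [13]. Those constructions choose the dynamics freely, whereas the couplings of LADMM come from a symmetric positive semidefinite matrix. The closest earlier construction is that of Šíma, Orponen, and Antti-Poika [14], who proved that symmetric analog Hopfield networks are universal when given an *external* clock. We take from them the idea of using a clock to direct information through symmetric couplings. Here the iteration must generate its own clock, and must do so on an open set of starts.

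Three other ideas are borrowed. These are rounding errors away at each machine step [15], signature-symmetric realization of linear systems [16], and cancelling an offset by subtracting two samples [17].

## 3 Preliminaries

**Assumption 1** The numbers $\gamma,\theta,\beta,L$ are positive rationals with $L<1$ and $2\beta\theta>\gamma$, and $\delta=L$.

The condition $L<1$ only serves to match the rule $\delta=L/2+\beta_0$ of Ref. [1], where $l-\beta_0\|\nabla l\|^2$ must be coercive. Our losses are quadratics with minimum value zero and Hessian between $(L/2)I$ and $LI$. For $\beta_0=L/2$ they satisfy $l-\beta_0\|\nabla l\|^2\ge(1-L^2)l$. With $F$ of full row rank, all five assumptions of Ref. [1] then hold.

Let $\mathcal L_\beta(x,z,\lambda)=l(x)+r(z)-\langle\lambda,Fx-z\rangle+\frac\beta2\|Fx-z\|^2$. One LADMM step is

$$\begin{aligned}
x^{k+1}&=(\delta I+\beta F^\top F)^{-1}\big[F^\top(\lambda^k+\beta z^k)+\delta x^k-\nabla l(x^k)\big],\\
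\lambda^{k+1}&=\lambda^k-\beta(Fx^{k+1}-z^k),\\
z^{k+1}&\in\operatorname{prox}_{r/\beta}(u^{k+1}),\qquad u^{k+1}=Fx^{k+1}-\lambda^{k+1}/\beta .
\end{aligned}\tag{3}$$

Put $\tau=\theta+\gamma/(2\beta)$, so that $\tau>\gamma/\beta$. The proximal mapping soft-thresholds $u_i$ at level $\gamma/\beta$ if $|u_i|<\tau$, and leaves it unchanged if $|u_i|>\tau$. Ties may be broken arbitrarily.

Constants in $O(\cdot)$ depend only on Assumption 1 and the machine below. Constants in $O_\rho(\cdot)$ may also depend on a construction parameter $\rho$. Neither depends on the input $m$ or on an iteration index.

A two-counter machine has finitely many instructions. An instruction either increments a counter and jumps, or tests a counter and branches, decrementing it if it is positive. The halting instruction loops on itself. There is a machine for which it is undecidable whether the run from counters $(m,0)$ halts [18]. Fix it, and let $H(m)\le\infty$ be its running time.

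Encode its configuration after $n$ steps as $Y^\circ(n)=(1,q,c)$, where $q$ is the indicator vector of the current instruction and $c\in\mathbb N^2$ holds the counters. For a general vector $Y$ of this size, $\nu$ denotes its first entry.

**Lemma 1** There are rational matrices $C,D$ and an index $o$ such that $DC=0$, $D\mathbf 1=0$, and $(CY)_o=-\nu$, with the following property. Suppose that $Y(0)=Y^\circ(0)$ and

$$\|Y(n+1)-D[CY(n)]_+\|_\infty\le\varepsilon16^{-n}\qquad(n<n_1),$$

where $\varepsilon(m+1)$ is sufficiently small. Then $\nu(n)-1$ and $Y(n)-\nu(n)Y^\circ(n)$ are $O(\varepsilon(m+1))$ for all $n\le n_1$.

We write $h^\top$ for the row of $D$ that corresponds to the halting instruction. All proofs are in the Appendix.

## 4 LADMM

We first build the instance and then follow the iteration with a fixed penalty.

### 4.1 Construction

For small $\rho>0$, set

$$W=(1+\rho^2)\mathbf 1e_o^\top+CD.$$

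Then $W\mathbf 1=(1+\rho^2)\mathbf 1$ and $DW=0$.

Some rows of $F$ will be called *neurons*. They form three layers, labelled $0,2,4$ modulo 6, each with one neuron per row of $C$. Let $M$ be the symmetric matrix on the neurons with blocks $M_{\ell,\ell+2}=W$ and zero diagonal blocks. Let $\hat h$ equal $h$ on layer 0 and vanish on the other layers. One further row, indexed by $*$, is the *trigger*. The neurons and the trigger together are the *ports*.

**Lemma 2** Let $\rho$ be a sufficiently small square of a positive rational. There are a diagonal sign matrix $J$ and a rational symmetric matrix $\Gamma$, of order independent of $\rho$, whose indices include the neurons with sign $+$ and the trigger with sign $-$, such that the following holds. Let $\mathcal F$ consist of the trigger and all indices of sign $+$, let $\mathcal V$ be its complement, and put $T=(I+J)/2-J\Gamma$.

(a) We have $0\preceq\Gamma\prec I$, $\Gamma_{\mathcal{FF}}\succ0$, and $\Gamma_{\mathcal{VV}}\succ0$. Also $T=O(\rho)$, $(I-\Gamma)^{-1}=O(1/\rho)$, and $\Gamma_{**}\ge\rho/4$.

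(b) $T$ is diagonalizable, and each eigenvalue is $\rho$ or $\rho/2$ times one of $1,e^{\pm i\pi/3}$. There is a rational $y^\star$ with $Ty^\star=\rho y^\star$ such that $(2\Gamma-I)y^\star$ equals $\rho e_*$ on the ports.

(c) For $t\ge1$, the port-by-neuron block of $(2\Gamma-I)T^{t-1}$ is $\rho^t\big(P(t)+2^{-t}P'(t)\big)$, where

$$P(t)=\begin{bmatrix}p_1(t)I+p_2(t)M\\-4\hat h^\top\end{bmatrix},\qquad
P'(t)=\begin{bmatrix}p_1'(t)I+p_2'(t)M\\4\kappa\hat h^\top\end{bmatrix}.$$

These matrices have period 6, with $P=O(1)$, $P'=O(1/\rho)$, and $2\le\kappa\le5/2$. Moreover,

$$p_1(0)=-1,\quad p_2(4)=1,\quad p_2(2)=p_1'(0)=p_2'(2)=p_2'(4)=0,\tag{4}$$

$$p_1(t)\le-1-\|M\|_\infty\max|p_2|\quad\text{if }t\not\equiv0\pmod 6.\tag{5}$$

Formula (5) will silence each layer for five iterations out of six. Formula (4) then lets information pass in only one direction, although $M$ is symmetric.

Let $\bar z=\tau e_*$. Let $\bar\lambda$ equal $-\gamma$ on the neurons and zero on the rest of $\mathcal F$, and put $\bar u=\bar z-\bar\lambda/\beta$.

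**Lemma 3** For small $\rho$, there are rational matrices $F,V$ of full row rank, with rows indexed by $\mathcal F,\mathcal V$, a rational least-squares loss $l$, and a rational $\bar x$ with the following properties. The loss has minimum value zero and Hessian between $(L/2)I$ and $LI$. We have $F\bar x=\bar z$ and $\nabla l(\bar x)=F^\top\bar\lambda$. In the variables

$$y^k=\big((\lambda^k-\bar\lambda)/\beta+z^k-\bar z,\ V(x^k-\bar x)\big),\qquad v^k=u^k-\bar u,$$

the deviations $x^{k+1}-\bar x$ and $\lambda^{k+1}-\bar\lambda$ are linear in $y^k$, and step (3) reads

$$v^{k+1}=\big((2\Gamma-I)y^k\big)_{\mathcal F},\qquad y^{k+1}=Ty^k+w^{k+1},\tag{6}$$

provided that $\|v^{k+1}\|_\infty<\min(\gamma/\beta,\tau-\gamma/\beta)$ and $v_*^{k+1}>0$. Here $w^k=[v^k]_+$ on the neurons and $w^k=0$ elsewhere. If the norm condition holds but $v_*^{k+1}<0$, both $z^{k+1}$ and $y^{k+1}$ acquire the extra term $-(\gamma/\beta)e_*$.

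### 4.2 Trajectory analysis

Define

$$k_m=4\min\{n\ge0:\ n\equiv2\ (\mathrm{mod}\ 3),\ n+1\ge H(m)\}.$$

Thus $H(m)\le k_m\le4H(m)+8$, and $k_m=\infty$ if the machine does not halt. The next lemma treats (6) as a positively homogeneous system in its own right.

**Lemma 4** Fix a sufficiently small $\rho$. There is $c_1>0$ such that from $m$ one can compute a rational vector $y_m$ with the following property. Every solution of (6) with $\|y^0-y_m\|\le c_1/(m+1)$ satisfies $y^k=O_\rho((m+1)4^{-k})$ for $k\ge0$, and $v_*^k>0$ for $1\le k<k_m$. If $k_m<\infty$, then $v_*^{k_m}<0$.

**Theorem 1** Under Assumption 1, consider the instance of Lemma 3 with $\rho$ sufficiently small. There is a rational $c_2>0$ such that the following holds for every sufficiently small rational $\alpha>0$. From $m$ one can compute a rational ball of starts $(x^0,z^0,\lambda^0)$, of radius $c_2\alpha/(m+1)^2$, on which $x^0-\bar x=O_\rho(\alpha)$ and LADMM satisfies

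$$\begin{aligned}
(x^k-\bar x,\ \lambda^k-\bar\lambda)&=O_\rho(\alpha4^{-k})&&(1\le k\le k_m),\\
z^k-\bar z&=O_\rho(\alpha4^{-k})&&(1\le k<k_m),\\
z^{k_m}-\bar z&=-(\gamma/\beta)e_*+O_\rho(\alpha)&&(\text{if }k_m<\infty).
\end{aligned}$$

All these balls lie in one bounded set.

## 5 AdaLADMM

### 5.1 Line-search criterion

Fix $\sigma\in(0,1)$ and $\eta>1$. For $\delta=L$, the potential of Ref. [1] is

$$\Phi_2(x,\hat x,z,\lambda,\beta)=\mathcal L_\beta(x,z,\lambda)+\frac{6L^2}{\beta\lambda_{\min}(FF^\top)}\|x-\hat x\|^2 .$$

Under the last rule of Ref. [1], iteration $k$ first tries step (3) with penalty $\beta^k=\beta^{k-1}$. It multiplies $\beta^k$ by $\eta$ until

$$\Phi_2(x^k,x^{k-1},z^k,\lambda^k,\beta^k)-\frac{\sigma L}2\|x^{k+1}-x^k\|^2\ge\Phi_2(x^{k+1},x^k,z^{k+1},\lambda^{k+1},\beta^k).\tag{7}$$

We take $\beta^0=\beta$ and apply the test from $k=1$, where $x^{k-1}$ is first defined. The starts we construct also pass it at $k=0$, for any choice of $x^{-1}$. We impose no cap on the penalty or on the number of trials.

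By Lemma 3 of Ref. [1], test (7) holds for $k\ge1$ whenever

$$\beta^k\ge \frac{18L}{(1-\sigma)\lambda_{\min}(FF^\top)}.$$

Hence the number of increases is bounded independently of the start. Let $K_0$ be the least index from which $\beta^k$ is constant.

### 5.2 Lower bound

Put $\psi(x,\lambda)=\min_z\mathcal L_\beta(x,z,\lambda)$. The next lemma shows that the line search detects a jump of the trigger.

**Lemma 5** In the instance of Lemma 3, let $(x^+,\lambda^+)$ be produced by one step from $y=-(\gamma/\beta)e_*$. For sufficiently small $\rho$, we have $x^+\ne\bar x$ and

$$\psi(x^+,\lambda^+)+\frac{6L^2}{\beta\lambda_{\min}(FF^\top)}\|x^+-\bar x\|^2\ge\psi(\bar x,\bar\lambda)+\frac{5\gamma^2}\beta .$$

**Theorem 2** Under Assumption 1, there are constants $c,c_0>0$ and a rational instance of (1), with $(L/2)I\preceq\nabla^2l\preceq LI$ and $F$ of full row rank, with the following property. From $m$ one can compute a rational ball $\mathcal B_m$ of radius $c/(m+1)^2$, lying in a bounded set independent of $m$, such that AdaLADMM started anywhere in $\mathcal B_m$ behaves as follows.

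(i) If $H(m)=\infty$, it never backtracks, so $K_0=0$.

(ii) If $H(m)<\infty$, it first backtracks at iteration $k_m$. In this case,

$$K_0\ge k_m\ge H(m),\qquad\|x^{k_m+1}-x^{k_m}\|\ge c_0 .$$

In particular, on this instance it is undecidable whether the line search ever backtracks from a given rational start.

**Corollary 1** On the instance of Theorem 2, draw $(x^0,z^0,\lambda^0)$ from a continuous, everywhere positive density. Then $K_0$ is always finite, but:

(i) No computable $N:\mathbb N\to\mathbb N$ satisfies $\Pr(K_0\ge N(j))\le1/j$ for all $j\ge1$.

(ii) $\mathbb E\,\varphi(K_0)=\infty$ for every computable, nondecreasing, unbounded $\varphi:\mathbb N\to\mathbb N$.

(iii) No computable $N$ satisfies $\Pr(\|x^{k+1}-x^k\|\ge c_0)\le1/j$ for all $j\ge1$ and $k\ge N(j)$.

### 5.3 A bound that does not involve $K_0$

**Proposition 1** Let $l$ in (1) be quadratic with $0\prec\nabla^2l\preceq LI$, let $F$ have full row rank, and let $\delta=L$. There is a constant $c_3$, independent of the start, such that AdaLADMM satisfies

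$$n\min_{1\le k\le n}\|x^{k+1}-x^k\|^2\le\sum_{k\ge1}\|x^{k+1}-x^k\|^2\le c_3\big(1+\|(x^0,z^0,\lambda^0)\|^2\big).$$

In particular, the probability in Corollary 1(iii) does tend to zero as $k\to\infty$.

## 6 Conclusion

We gave a capped-$\ell_1$ regularized least-squares problem that satisfies the assumptions of Ref. [1] and on which the line search of AdaLADMM, with $\delta=L$, detects the halting of a universal machine. On this problem the penalty always settles and the best-iterate rate holds. However, neither the settling time nor the last-iterate step length admits a computable rate, even in probability over a random start. A general effective bound on either one needs an additional hypothesis that excludes this instance.

## Appendix

### A.1 Proof of Lemma 1

For $Y=(\nu,q,c)$, define

$$\operatorname{sat}(t)=\tfrac12\big(|3t-\nu|-|3t-2\nu|+|\nu|\big).$$

If $\nu>0$, this equals $0$ for $t\le\nu/3$ and $\nu$ for $t\ge2\nu/3$.

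If instruction $j$ is not a test, give its only branch the weight $\operatorname{sat}(q_j)$. If it tests counter $i$, give the zero branch the weight $\operatorname{sat}(q_j-c_i)$ and the other branch the weight $\operatorname{sat}(q_j)-\operatorname{sat}(q_j-c_i)$. Update $Y$ as follows:

- The new $\nu$ is $|\nu|$.
- The new $q_j$ is the total weight of the branches leading to $j$.
- The new $c_i$ is $|c_i|$, plus the weights of the branches that increment it, minus the weights of those that decrement it.

This update has the form $D'|C'Y|$ with rational $C',D'$, and one entry of $C'Y$ is $\nu$. Set

$$C=\begin{bmatrix}C'\\-C'\\0\end{bmatrix},\qquad D=\begin{bmatrix}D'&D'&-2D'\mathbf 1\end{bmatrix}.$$

Then $D[CY]_+=D'|C'Y|$, $DC=0$, and $D\mathbf 1=0$, and one entry of $CY$ is $-\nu$.

Let $E_n=\|Y(n)-\nu(n)Y^\circ(n)\|_\infty$, and suppose that $\nu(n)>0$ and $E_n\le\nu(n)/6$. Each argument of $\operatorname{sat}$ is then within $\nu(n)/3$ of the correct integer multiple of $\nu(n)$. So the branch taken by the machine has weight $\nu(n)$, and all others have weight zero. Since the true counters are nonnegative, $D[CY(n)]_+$ is within $E_n$ of $\nu(n)Y^\circ(n+1)$. Using $\|Y^\circ(n+1)\|_\infty\le m+n+1$, we obtain

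$$|\nu(n+1)-\nu(n)|\le\varepsilon16^{-n},\qquad E_{n+1}\le E_n+\varepsilon16^{-n}(m+n+2).$$

These increments sum to $O(\varepsilon(m+1))$, which closes the induction. ∎

### A.2 Proof of Lemma 2

*Step 1: scalar sequences.* Let $\mathcal P$ be the span of $1,\cos(\pi t/3),\sin(\pi t/3)$ on $t\in\mathbb Z$. An element of $\mathcal P$ is uniquely determined by arbitrary values at three distinct residues modulo 6. For $q,\hat q\in\mathcal P$, put $\mu(t)=\rho^{t+1}(q(t)+2^{-t}\hat q(t))$. Then

$$\mu(t-1)-2\mu(t)=\rho^t\big(p(t)+2^{-t}\hat p(t)\big),\tag{8}$$

where $p(t)=q(t-1)-2\rho q(t)$ and $\hat p(t)=2\hat q(t-1)-2\rho\hat q(t)$. We choose three pairs $(q_i,\hat q_i)$, all rational-valued and $O(1)$.

The second pair is defined by the six linear equations

$$q(0)+\hat q(0)=q(-1)+2\hat q(-1)=0,\qquad p(2)=\hat p(2)=\hat p(4)=0,\qquad p(4)=1.$$

In the homogeneous system at $\rho=0$, the sequences $p,\hat p$ are multiples $a,\hat a$ of $\frac12+\cos(\pi t/3)$. The first two equations give $a+\hat a/2=0$ and $a+\hat a=0$. The system is therefore nonsingular at $\rho=0$ and has a bounded solution for small $\rho$. It satisfies $\mu_2(0)=\mu_2(-1)=0$.

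Fix an integer $B$ with $B\ge2\|M\|_\infty\max|p_2|$ for all small $\rho$. Set $p_1(t)=-1-B(1-\cos(\pi t/3))$, which gives (5). This determines $q_1$, because $q\mapsto p$ is a small perturbation of a shift. Choose $\hat q_1$ so that $\hat q_1(1)=0$, $\mu_1(0)=0$, and $\mu_1(-1)=1$. By (8), $\hat p_1(0)=2$.

Finally, let $q_3=-\hat q_3=1/(1-2\rho)$. Then $\mu_3(0)=0$, $p_3=1$, and $\hat p_3=-\kappa$, where $\kappa=2(1-\rho)/(1-2\rho)\in[2,5/2]$.

*Step 2: a block-diagonal realization.* Let

$$R_0=\begin{bmatrix}1&-1\\1&0\end{bmatrix},\qquad R_1=\frac18\begin{bmatrix}3&-7\\7&5\end{bmatrix},\qquad J_2=\operatorname{diag}(1,-1).$$

Both $R_i$ have eigenvalues $e^{\pm i\pi/3}$, and both $J_2R_i$ are symmetric. Put $b(t)=(R_0^t)_{11}$. Since $R_0^{-1}e_1=-e_2$, we have $b(-1)=0$. On the ports, define

$$\Psi(t)=\Big(\frac\rho2\Big)^t\begin{bmatrix}b(t)I&0\\0&-1\end{bmatrix}+\begin{bmatrix}\mu_1(t)I+\mu_2(t)M&-4\mu_3(t)\hat h\\-4\mu_3(t)\hat h^\top&0\end{bmatrix}.$$

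Then $\Psi(0)=\operatorname{diag}(I,-1)$, and the neuron block of $\Psi(-1)$ is $I$. The neuron columns of $\Psi(t-1)-2\Psi(t)$ have the form in (c), with

$$p_2'=\hat p_2,\qquad p_1'(t)=\hat p_1(t)+(2/\rho)b(t-1)-2b(t).$$

In particular $p_1'(0)=0$, so (4) holds.

We now write $\Psi(t)=U_p^\top JT_0^tU_p$ with $T_0$ block diagonal and $JT_0$ symmetric. For the first summand of $\Psi$, use the block $(\rho/2)R_0\otimes I$ with signs $J_2\otimes I$, and the scalar block $\rho/2$ with sign $-$. The positive half of the first block is indexed by the neurons; call its negative half $\mathcal S$. The scalar block is the trigger. On these blocks, the columns of $U_p$ are the coordinate vectors of the ports.

The space $\mathcal P$ has the basis $1$, $e_1^\top J_2R_1^te_1$, $e_2^\top J_2R_1^te_2$. So the second summand of $\Psi$ is a sum of six terms

$$\rho\,\tilde\rho^{\,t}(f^\top\tilde J\tilde R^tf)\,\Sigma.$$

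Here $\tilde\rho\in\{\rho,\rho/2\}$, the pair $(\tilde R,\tilde J)$ is $(1,1)$ or $(R_1,J_2)$, $f$ is a coordinate vector, and $\Sigma=O(1)$ is rational and symmetric. For each term, adjoin two blocks $\tilde\rho\tilde R\otimes I$ with signs $\pm\tilde J\otimes I$. Give $U_p$ the corresponding rows $\sqrt\rho\,f\otimes(I\pm\Sigma/4)$. This realizes the term, since $(I+\Sigma/4)^2-(I-\Sigma/4)^2=\Sigma$.

Two facts about $T_0$ will be used. Its off-diagonal entries join only indices of opposite signs. Its diagonal entries outside $\mathcal S$ are at least $3\rho/16$.

*Step 3: change of basis.* Let $U_n$ be the neuron columns of $U_p$, and put $U_s=(\rho/2)(U_n-T_0^{-1}U_n)$. The columns of $U_s$ are the coordinate vectors of $\mathcal S$ up to $O(\sqrt\rho)$. The values of $\Psi(0)$ and $\Psi(-1)$ give $U_n^\top JU_s=0$.

Apply Gram–Schmidt for the form $J$ to the columns of $U_p$, then to those of $U_s$, then to the remaining coordinate vectors. This gives $U=I+O(\sqrt\rho)$ with $U^\top JU=J$, whose port columns are still $U_p$. Set

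$$T=U^{-1}T_0U=T_0+O(\rho^{3/2}),\qquad\Gamma=(I+J)/2-JT.$$

The matrix $JT^t=U^\top JT_0^tU$ is symmetric with port block $\Psi(t)$. Since $2\Gamma-I=J(I-2T)$, part (c) follows, as does the spectral statement in (b).

On the two blocks where $T_0=\rho I$, a vector $y'=(a,-a)$ satisfies $U_p^\top Jy'=2\sqrt\rho\,a$. Taking $a=\sqrt\rho\,e_*/(2-4\rho)$ and $y^\star=U^{-1}y'$ completes (b).

*Step 4: positivity.* Partition the indices by sign. The diagonal blocks of $I-\Gamma$ are $T_{++}\succeq(\rho/8)I$ and $I-O(\rho)$, and its other blocks are $O(\rho)$. Hence $I-\Gamma\succeq(\rho/16)I$ for small $\rho$. The same argument with the signs exchanged shows that $\Gamma$ is positive definite once the indices in $\mathcal S$ are deleted. In particular $\Gamma_{\mathcal{FF}}\succ0$. Also $\Gamma_{**}=\rho/2+O(\rho^{3/2})$.

Let $I_n$ consist of the coordinate vectors of the neurons. Because $U_n^\top JU_s=0$, the columns of $U_s$ lie in the span of the columns of $U$ indexed by $\{*\}\cup\mathcal S$. Thus $T^{-1}I_n-I_n$ is supported on negative indices, and

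$$\Gamma T^{-1}I_n=I_n-JI_n=0.$$

So $\Gamma$ has $|\mathcal S|$ independent kernel vectors and is positive definite on a subspace of codimension $|\mathcal S|$. Therefore $\Gamma\succeq0$, and its kernel is the range of $T^{-1}I_n$. Every nonzero kernel vector has a nonzero neuron entry, so $\Gamma$ is positive definite on the negative indices. This proves (a).

*Step 5: rationality.* Only the normalization in Gram–Schmidt can be irrational. Thus $U=U_0\Lambda^{-1/2}$, where $U_0$ is rational and $\Lambda$ is a positive rational diagonal matrix with $\Lambda_{ii}=1$ on the ports. Lagrange's four-square theorem and quaternion multiplication give rational $4\times4$ matrices $\Omega_i$ with $\Omega_i^\top\Omega_i=\Lambda_{ii}I_4$. Take $\Omega_i=I_4$ on the ports, and let $\Omega=\operatorname{diag}(\Omega_i)$.

Replace $T$, $J$, and $y^\star$ by

$$\Omega\big((U_0^{-1}T_0U_0)\otimes I_4\big)\Omega^{-1},\qquad J\otimes I_4,\qquad\Omega\big((U_0^{-1}y')\otimes e_1\big),$$

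and use the first copies of the ports as ports. These data are rational. They describe four copies of the previous system after an orthogonal change of basis within each group of four indices, and that change fixes the port groups. Hence (a)–(c) persist. ∎

### A.3 Proof of Lemma 3

Every rational positive semidefinite matrix is the Gram matrix of rational vectors, by symmetric elimination and the four-square theorem. Choose a rational $\mathbf F=\begin{bmatrix}F\\V\end{bmatrix}$ with

$$\mathbf F\mathbf F^\top=\frac\delta\beta\Theta,\qquad\Theta=\Gamma+\Gamma_{\cdot\mathcal F}(I-\Gamma_{\mathcal{FF}})^{-1}\Gamma_{\mathcal F\cdot}.$$

By Lemma 2(a), $F$ and $V$ have full row rank. The rows of $\Gamma$ indexed by $\mathcal V$ are $O(\rho)$, so $\Theta_{\mathcal{VV}}=O(\rho)$. Hence $Q=\delta I-\beta V^\top V$ lies between $(L/2)I$ and $LI$ for small $\rho$.

Choose a rational $\bar x$ with $F\bar x=\bar z$, and a rational $A$ with $A^\top A=Q$. Put

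$$l(x)=\tfrac12\|A(x-\bar x+Q^{-1}F^\top\bar\lambda)\|^2.$$

Then $\nabla l(\bar x)=F^\top\bar\lambda$, and (3) gives

$$(\delta I+\beta F^\top F)(x^{k+1}-\bar x)=\beta\mathbf F^\top y^k.\tag{9}$$

We have $\Theta_{\cdot\mathcal F}=\Gamma_{\cdot\mathcal F}(I-\Gamma_{\mathcal{FF}})^{-1}$ and $I+\Theta_{\mathcal{FF}}=(I-\Gamma_{\mathcal{FF}})^{-1}$. The Woodbury identity therefore yields

$$\beta\mathbf F(\delta I+\beta F^\top F)^{-1}\mathbf F^\top=\Theta-\Theta_{\cdot\mathcal F}(I+\Theta_{\mathcal{FF}})^{-1}\Theta_{\mathcal F\cdot}=\Gamma.$$

Consequently,

$$\mathbf F(x^{k+1}-\bar x)=\Gamma y^k,\qquad(\lambda^{k+1}-\bar\lambda)/\beta=(y^k-\Gamma y^k)_{\mathcal F}.\tag{10}$$

This proves the formula for $v^{k+1}$.

The vector $\bar u$ equals $\gamma/\beta$ on the neurons, $\tau$ on the trigger, and zero elsewhere. Under the norm condition, $z^{k+1}-\bar z$ thus equals $[v^{k+1}]_+$ on the neurons and zero on the other positive indices. On the trigger it equals $v_*^{k+1}$ if that number is positive, and $v_*^{k+1}-\gamma/\beta$ if it is negative.

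When $v_*^{k+1}>0$, Formula (10) now gives $y^{k+1}=y^k-\Gamma y^k+w^{k+1}$ on the positive indices and $y^{k+1}=\Gamma y^k$ on the negative ones. This is (6). The other case adds the stated term. ∎

### A.4 Proof of Lemma 4

*Step 1: the start.* Let $a=c_4(m+1)\rho^{-4}$, where the integer $c_4$ is chosen in Step 3. Put $X(0)=[CY^\circ(0)]_+$ and $Z(n)=a(1+\rho^2)^n\mathbf 1$ for $n=0,1,2$. Define

$$S^{-4}=Z(1),\qquad S^{-2}=Z(0)+X(0),\qquad S^0=Z(2).$$

Let $\hat S^s$ be $S^s$ placed on layer $s$ modulo 6. Let $E$ be the spectral projector of $T$ for the eigenvalues of modulus $\rho$. It is a rational affine function of $T^6$. Set

$$y_m=y^\star+\sum_{s\in\{-4,-2,0\}}(T/\rho)^{-s}E\hat S^s.$$

Write $\tilde v^k=\rho^{-k}v^k$ and $\tilde w^k=\rho^{-k}w^k$. By Lemma 2, on the ports,

$$\tilde v^k=e_*+\sum_{s\in\{-4,-2,0\}}P(k-s)\hat S^s+\sum_{s=1}^{k-1}\big(P(k-s)+2^{s-k}P'(k-s)\big)\tilde w^s+\varepsilon^k,\tag{11}$$

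where $\varepsilon^k$ is the contribution of $y^0-y_m$. By Lemma 2(b), $\varepsilon^k$ is a 6-periodic sequence plus $2^{-k}$ times another. Thus, for some $\varepsilon=O_\rho(\|y^0-y_m\|)$,

$$\|\varepsilon^k\|_\infty\le\varepsilon,\qquad\|\varepsilon^{k+6}-\varepsilon^k\|_\infty\le\varepsilon2^{-k}\qquad(k\ge1).$$

Choosing $c_1$ small makes $\varepsilon(m+1)$ as small as needed. For even $k\ge2$, let $\xi^k$ be the part of $\varepsilon^k$ on layer $k$. Let $\xi^k=0$ for $k\le0$.

*Step 2: two auxiliary sequences.* For $n\ge1$, define

$$Z(n)=WZ(n-1)+\xi^{4n-8},\qquad X(n)=\big[WX(n-1)+\xi^{4n-2}-\xi^{4n-8}\big]_+ .$$

This agrees with the earlier $Z(1)$ and $Z(2)$. The perturbation in the second recursion is at most $256\,\varepsilon16^{-n}$.

Put $Y(0)=Y^\circ(0)$ and $Y(n+1)=DX(n)$. We have $X_o(0)=0$. If $X_o(n-1)=0$, then $WX(n-1)=CY(n)$, so

$$X(n)=[CY(n)]_++O(\varepsilon16^{-n}).$$

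Lemma 1, applied up to index $n$, gives $\nu(n)\ge1/2$. Since $(CY(n))_o=-\nu(n)$, it follows that $X_o(n)=0$. By induction, Lemma 1 applies for all $n$, and

$$X(n)=O(m+n+1),\qquad h^\top X(n)=1_{\{n+1\ge H(m)\}}+O(\varepsilon(m+1)).\tag{12}$$

Since $DW=0$ and $D\mathbf 1=0$, we have $DZ(n)=O(\varepsilon)$. With $\zeta_n=Z_o(n)$, this gives

$$Z(n)=\zeta_n\mathbf 1+O(\varepsilon),\qquad\zeta_n=(1+\rho^2)\zeta_{n-1}+O(\varepsilon).$$

We may assume that both errors are at most 1 in the maximum norm.

*Step 3: interleaving.* As $\rho^2a\ge2$, induction gives

$$1+\rho^2/2\le\zeta_n/\zeta_{n-1}\le1+2\rho^2.$$

Hence $\rho^2\zeta_n\ge c_4(m+n+1)/2$. By (12), we can fix $c_4$ so that $\|X(n)\|_\infty+2\le\rho^2\zeta_n$. Then $Z(n+3)\ge Z(n)+X(n)$ entrywise.

Define $S^{4n-8}=Z(n)$ for $n\ge1$ and $S^{4n-2}=Z(n)+X(n)$ for $n\ge0$. For every even $k\ge2$,

$$S^k=\max\big(S^{k-6},\ WS^{k-4}+\xi^k\big).\tag{13}$$

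For $k=4n-2$ this is the definition of $X(n)$. For $k=4n-8$ it follows from $Z(n)\ge Z(n-3)+X(n-3)$.

*Step 4: the clock.* We claim that, for even $k$, $\tilde w^k$ equals $S^k-S^{k-6}$ on layer $k$ and vanishes elsewhere, and that $\tilde w^k=0$ for odd $k$. Assume this at all earlier times. By periodicity, the $P$-terms of (11) from each layer telescope to its latest value of $S$.

For even $k$, Formula (4) shows that $\tilde v^k$ equals $-S^{k-6}+WS^{k-4}+\xi^k$ on layer $k$. By (13), its positive part is $S^k-S^{k-6}$.

Now take a neuron $j$ in a layer $\ell\not\equiv k\pmod6$, and put $\zeta=\zeta_{\lfloor k/4\rfloor}$. By Step 3, all entries of the three latest vectors $S^s$ are $\zeta(1+O(\rho^2))$, and all earlier $\tilde w^s$ are $O(\rho^2\zeta)$. By (5), the $P$-terms contribute at most $-\zeta+O(\rho^2\zeta)$ to $\tilde v_j^k$. The $P'$-terms contribute $O(\rho\zeta)$. Therefore

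$$\tilde v_j^k\le-\zeta+O(\rho\zeta)+\varepsilon<0$$

for small $\rho$. This proves the claim.

It follows that $w^k=O_\rho((m+1)(2\rho)^k)$. Since $T^t=O_\rho(\rho^t)$ and $y^0=O_\rho(m+1)$, the bound on $y^k$ holds for $\rho\le1/8$.

*Step 5: the trigger.* For multiples $j\ge0$ of 6, let $\chi_j=h^\top S^j$. If $s$ is the largest multiple of 6 less than $k$, then (11) gives

$$\tilde v_*^k=1-4\chi_s+4\kappa\sum_{j=6,12,\dots,s}2^{j-k}(\chi_j-\chi_{j-6})+O(\varepsilon).$$

Use (12) and $h^\top Z(n)=O(\varepsilon)$, and note that $6$ divides $4n-2$ exactly when $n\equiv2\pmod 3$. Up to $O(\varepsilon(m+1))$, we obtain $\chi_j=0$ for $j<k_m-2$ and $\chi_{k_m-2}=1$. Up to an error of the same order,

$$\tilde v_*^k=\begin{cases}1,&k\le k_m-2,\\2\kappa-3,&k=k_m-1,\\\kappa-3,&k=k_m.\end{cases}$$

Since $2\le\kappa\le5/2$, the stated signs follow. ∎

### A.5 Proof of Theorem 1

Let $\hat y=\alpha y_m/(m+1)$. Center the ball at

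$$x^0=\bar x+V^\top(VV^\top)^{-1}\hat y_{\mathcal V},\qquad z^0=\bar z+\bar\lambda/\beta+\hat y_{\mathcal F},\qquad\lambda^0=0.$$

This start has $y^0=\hat y=O_\rho(\alpha)$. For small $c_2$, every start in the ball satisfies

$$\|(m+1)y^0/\alpha-y_m\|\le c_1/(m+1).$$

By homogeneity and Lemma 4, the solution of (6) from $y^0$ is $O_\rho(\alpha4^{-k})$, and its trigger has the signs stated there. For small $\alpha$, the norm condition of Lemma 3 holds throughout. Hence LADMM follows (6) before iteration $k_m$ and acquires the extra term at $k_m$. The estimates follow from (9), (10), and the definition of $y^k$. ∎

### A.6 Proof of Lemma 5

Completing the square gives

$$\psi(x,\lambda)=l(x)-\frac{\|\lambda\|^2}{2\beta}+\sum_i\phi(u_i),\qquad u=Fx-\lambda/\beta,\tag{14}$$

where $\phi(t)=\min_z\{\gamma\min(|z|,\theta)+\frac\beta2(z-t)^2\}$. The function $\phi$ is $\gamma$-Lipschitz and is constant on $[\tau,\infty)$.

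Put $\Delta=x^+-\bar x$. Since $\Gamma e_*=-JTe_*=O(\rho)$, Formula (10) gives

$$F\Delta=O(\rho),\qquad\lambda^+=\bar\lambda-\gamma e_*+O(\rho),\qquad u^+=\bar u+(\gamma/\beta)e_*+O(\rho).$$

By convexity, $l(x^+)\ge l(\bar x)+\langle\bar\lambda,F\Delta\rangle$. As $\bar\lambda_*=0$ and $\bar u_*=\tau$, we obtain

$$\psi(x^+,\lambda^+)\ge\psi(\bar x,\bar\lambda)-\frac{\gamma^2}{2\beta}-O(\rho).$$

Taking the inner product of (9) with $\Delta$ gives

$$L\|\Delta\|^2=(\gamma^2/\beta)\Gamma_{**}-O(\rho^2),$$

which is positive because $\Gamma_{**}\ge\rho/4$. Also, $\Theta_{\mathcal{FF}}=\Gamma_{\mathcal{FF}}(I-\Gamma_{\mathcal{FF}})^{-1}$ implies

$$\lambda_{\min}(FF^\top)\le\frac L\beta\cdot\frac{\Gamma_{**}}{1-\Gamma_{**}}.$$

The weighted step term in the lemma is therefore at least $6\gamma^2/\beta-O(\rho)$. Adding the two bounds proves the claim. ∎

### A.7 Proof of Theorem 2

Fix $\rho$ small enough for Lemmas 2–5. Append one unpenalized coordinate $t$ with loss $Lt^2/4$. This preserves $FF^\top$ and the Hessian bounds, and $t^{k+1}=t^k/2$ for every penalty. Below, $\psi$ and $\bar x$ refer to the original coordinates.

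Let $\alpha$ be the cube of a small positive rational. Define $\mathcal B_m$ by appending $t^0=\alpha^{1/3}$ to the center in Theorem 1 and keeping the radius. Then $\alpha^{1/3}/2\le t^0\le2\alpha^{1/3}$ on $\mathcal B_m$.

*Acceptance before $k_m$.* Both sides of (7) split into a part from $t$ and a part from the original coordinates. For $k\ge1$, the coordinate $t$ contributes to the left side minus the right side at least

$$\Big(\frac{3L}{16}-\frac L8\Big)(t^k)^2\ge\frac L{64}\alpha^{2/3}4^{-k}.$$

On the original coordinates, $\mathcal L_\beta(x^k,z^k,\lambda^k)=\psi(x^k,\lambda^k)$ for $k\ge1$, and $\psi$ is locally Lipschitz by (14). By Theorem 1, these coordinates contribute $O_\rho(\alpha4^{-k})$ for $1\le k<k_m$. This includes the step in which $z$ jumps. For small $\alpha$, all these tests pass with penalty $\beta$.

A test at $k=0$ would also pass. The vectors $\bar z$ and $\bar\lambda$ have disjoint supports, so

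$$\mathcal L_\beta(\bar x,\bar z+\bar\lambda/\beta,0)\ge l(\bar x)+r(\bar z)+\frac{\gamma^2}{2\beta}\ge\psi(\bar x,\bar\lambda)+\frac{\gamma^2}{2\beta}.$$

The term containing $x^{-1}$ is nonnegative, and the other corrections are $O_\rho(\alpha^{2/3})$.

This proves (i), and shows that no backtracking occurs before $k_m$ in (ii).

*Rejection at $k_m$.* By Theorem 1, $y^{k_m}=-(\gamma/\beta)e_*+O_\rho(\alpha)$. With the trial penalty $\beta$, the left side of (7) is at most $\psi(\bar x,\bar\lambda)+O_\rho(\alpha^{2/3})$. By Lemma 5, the right side is at least $\psi(\bar x,\bar\lambda)+5\gamma^2/\beta-O_\rho(\alpha)$. The test fails for small $\alpha$, so $K_0\ge k_m$.

*The long step.* Let $\beta'>\beta$ be the accepted penalty at $k=k_m$. On the original coordinates,

$$\begin{aligned}
x^{k+1}-x^k&=-(\delta I+\beta'F^\top F)^{-1}\big[\nabla l(x^k)-F^\top\lambda^k+\beta'F^\top(Fx^k-z^k)\big]\\
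&=-\frac\gamma\beta\,\beta'(\delta I+\beta'F^\top F)^{-1}F^\top e_*+O_\rho(\alpha).
\end{aligned}$$

The error is uniform in $\beta'$, because $F$ has full row rank. By the singular value decomposition, the norm of the main term is nondecreasing in $\beta'$. It is therefore at least its value $\|x^+-\bar x\|>0$ at $\beta'=\beta$. Take $c_0=\|x^+-\bar x\|/2$.

All smallness conditions on $\alpha$ are independent of $m$, so $c=c_2\alpha$ works. ∎

### A.8 Proof of Corollary 1

The density is bounded below on a compact set containing all the balls. Hence there is an integer $s$ such that $\Pr(\mathcal B_m)>1/j_m$ for all $m$, where $j_m=s(m+1)^s$.

Suppose that $N$ has the property in (i) or in (iii). If $H(m)<\infty$, Theorem 2 forces $H(m)\le k_m<N(j_m)$. Running the machine for $N(j_m)$ steps would then decide whether it halts, a contradiction.

For (ii), suppose that $\mathbb E\,\varphi(K_0)\le s'$ for a positive integer $s'$. Let $N(j)$ be the least $k$ with $\varphi(k)\ge s'j$. This function is computable, and Markov's inequality gives $\Pr(K_0\ge N(j))\le1/j$. That contradicts (i). ∎

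### A.9 Proof of Proposition 1

By Section 5.1, the run consists of a bounded number of stretches of constant penalty, and the penalties lie in a fixed finite set. On a stretch with penalty $\beta'$, put $g^k=Fx^k-z^k-\lambda^k/\beta'$. Then

$$x^{k+1}=x^k-(\delta I+\beta'F^\top F)^{-1}\big(\nabla l(x^k)+\beta'F^\top g^k\big),\qquad u^{k+1}=F(2x^{k+1}-x^k)+g^k.$$

After the first step of the stretch, $g^k=u^k-z^k$, so $\|\beta'g^k\|_\infty\le\gamma$. The matrix $I-(\delta I+\beta'F^\top F)^{-1}\nabla^2l$ has its eigenvalues in $[0,1)$. Thus $x^k$ follows a stable linear recursion with bounded input.

Let $R=1+\|(x^0,z^0,\lambda^0)\|$. By induction over the stretches, $x^k$ is bounded by a constant multiple of $R$, and hence so are $u^k$, $z^k$, and $\lambda^k$. All potential values in (7) are then bounded in absolute value by a constant multiple of $R^2$. Summing (7) over each stretch proves the proposition. ∎

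## References

[1] L. Qiao, B. Zhang, X. Lu, and J. Su, Adaptive linearized alternating direction method of multipliers for non-convex compositely regularized optimization problems, *Tsinghua Science and Technology*, vol. 22, no. 3, pp. 328–341, 2017.

[2] G. Li and T. K. Pong, Global convergence of splitting methods for nonconvex composite optimization, *SIAM Journal on Optimization*, vol. 25, no. 4, 2015.

[3] R. I. Boţ and D.-K. Nguyen, The proximal alternating direction method of multipliers in the nonconvex setting: Convergence analysis and rates, *Mathematics of Operations Research*, vol. 45, no. 2, 2020.

[4] H. Lin, J. Yang, S. Chen, and S. Ma, Fixed-parameter ADMM for nonconvex nonsmooth optimization, arXiv:2612.33172, 2026.

[5] L. F. Maia, D. H. Gutman, R. D. C. Monteiro, and G. N. Silva, An adaptive proximal ADMM for nonconvex linearly constrained composite programs, arXiv:2407.09927, 2024.

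[6] W. Si, Z. Deng, and W. Huang, A single-loop Riemannian ADMM with $O(\varepsilon^{-2})$ iteration complexity, arXiv:2612.03301, 2026.

[7] A. Themelis and P. Patrinos, Douglas–Rachford splitting and ADMM for nonconvex optimization: Tight convergence results, *SIAM Journal on Optimization*, vol. 30, no. 1, 2020.

[8] K. Chen, D. Sun, Y. Yuan, G. Zhang, and X. Zhao, ADMM fails to achieve an $O(K^{-1})$ ergodic KKT residual bound, arXiv:2608.16610, 2026.

[9] S. S. Du, C. Jin, J. D. Lee, M. I. Jordan, A. Singh, and B. Póczos, Gradient descent can take exponential time to escape saddle points, in *Proceedings of NIPS*, 2017.

[10] V. Chatziafratis, T. Roughgarden, and J. R. Wang, On the computational power of online gradient descent, in *Proceedings of COLT*, 2019.

[11] P. Koiran, M. Cosnard, and M. Garzon, Computability with low-dimensional dynamical systems, *Theoretical Computer Science*, vol. 132, 1994.

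[12] H. T. Siegelmann and E. D. Sontag, On the computational power of neural nets, *Journal of Computer and System Sciences*, vol. 50, no. 1, 1995.

[13] D. S. Graça and N. Zhong, An analytic system with a computable hyperbolic sink whose basin of attraction is non-computable, arXiv:1409.1163, 2014.

[14] J. Šíma, P. Orponen, and T. Antti-Poika, On the computational complexity of binary and analog symmetric Hopfield nets, *Neural Computation*, vol. 12, no. 12, 2000.

[15] D. S. Graça, M. L. Campagnolo, and J. Buescu, Computability with polynomial differential equations, *Advances in Applied Mathematics*, vol. 40, no. 3, 2008.

[16] J. C. Willems, Dissipative dynamical systems, Part II: Linear systems with quadratic supply rates, *Archive for Rational Mechanics and Analysis*, vol. 45, 1972.

[17] C. C. Enz and G. C. Temes, Circuit techniques for reducing the effects of op-amp imperfections: Autozeroing, correlated double sampling, and chopper stabilization, *Proceedings of the IEEE*, vol. 84, no. 11, 1996.

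[18] M. L. Minsky, *Computation: Finite and Infinite Machines*. Prentice-Hall, 1967, Chapter 14.
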